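# Normative Multiagent Systems: Synthesising Norms That a Fully Observing Newcomer Can Recognise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic normative system has an internal state, which an agent joining a running system does not know. We study the synthesis of norms whose state such a newcomer can always recognise within a bounded number of steps, where no bound is given in advance. Systems are finite, and the newcomer observes the environment state in full. The main result is that this problem is decidable for LTL objectives, and for all ω-regular linear-time objectives. Equivalently, it is decidable whether a finite ω-regular game of perfect information can be won by remembering only a sliding window of the play. The problem is also decidable for CTL, but it is undecidable for one fixed CTL\* formula.

## 1 Introduction

Social norms coordinate agents by disallowing some of their actions [1]. Huang, Ruan, Chen and Su [2] showed that some objectives need *dynamic* norms, whose prohibitions depend on a normative state. They studied two problems. *Norm synthesis* asks for a norm that achieves an objective. *Norm recognition* asks whether a new agent can tell which of several given norms is in force. Their reason for the second problem is that agents should be able to join a deployed system at any time.

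Solving the two problems separately does not meet this need. A synthesised norm may be unrecognisable, and a failed recognition test does not say whether another norm would do better. Moreover, recognition in [2] is defined for an agent who watches from the beginning. A latecomer may know the norm exactly and still not know its current state.

We therefore ask whether an objective can be achieved by a norm whose state is revealed by the last $k$ environment states, for *some* $k$. Each fixed $k$ can be handled by exhaustive search. The difficulty is to know when to stop. For finite systems and a fully observing newcomer, we prove the following.

| Objective | Existence of a recognisable norm |
|---|---|
| LTL, or any ω-regular path property | decidable, in 3EXPSPACE for LTL (Theorem 1) |
| CTL | decidable, in EXPSPACE (Theorem 2) |
| CTL\* | undecidable, for a fixed formula (Theorem 3) |

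Theorem 1 is the main result. Its proof rests on a dichotomy. Either a norm can vary the visible behaviour at no cost, and so reveal its state, or what it must remember can be described with boundedly many values. Theorem 3 shows where this stops: branching objectives can refer to permissions that are never exercised, and these reveal nothing.

## 2 Multiagent Systems and Dynamic Norms

A multiagent system $M$ has a finite set $S$ of environment states, labelled by atomic propositions, and an initial state $s_0$. Several initial states are modelled by adding a root. Each state $s$ has a finite nonempty set of available joint actions. Each such action $a$ has a nonempty set $Post(s,a)$ of successors.

Following [2], a *dynamic normative system*, or *norm*, is a tuple $N=(Q_N,\delta_n,\delta_u,q_0)$. The disallowed actions $\delta_n(s,q)$ form a proper subset of those available at $s$. The function $\delta_u:Q_N\times S\to Q_N$ updates the normative state.

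The Kripke structure $K(N)$ starts in $(s_0,q_0)$. It has a transition from $(s,q)$ to $(t,\delta_u(q,t))$ whenever $t\in Post(s,a)$ for some available $a\notin\delta_n(s,q)$.

## 3 Objective Languages

A norm *achieves* a CTL or CTL\* formula if the formula holds at the initial state of $K(N)$. It achieves a linear-time objective if all infinite paths from that state satisfy the objective.

An ω-regular objective is given by a nondeterministic Büchi automaton $\mathcal A$ over $S$ that accepts $s_1s_2\cdots$ exactly when $s_0s_1s_2\cdots$ *violates* the objective. The automaton has state set $Q$, with $|Q|=n$, and initial state $\iota$. Acceptance is on transitions, and accepting transitions are called *bad*. An LTL formula yields such an automaton with exponentially many states [3].

## 4 Recognition of Norms by Newcomers

**Definition 1.** Let $k\ge1$. A norm $N$ is *$k$-recognisable* if any two paths from the initial state of $K(N)$, each with at least $k$ transitions, end in the same normative state whenever their last $k$ environment states agree. It is *recognisable* if it is $k$-recognisable for some $k$. *Recognisable norm synthesis* asks, given $M$ and an objective, whether some recognisable norm achieves the objective.

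Let $suf_k(w)$ consist of the last $k$ letters of $w$, or all of $w$ if $|w|<k$. A *window norm* has $Q_N=S^{\le k}$, $q_0=\epsilon$ and $\delta_u(w,s)=suf_k(ws)$. Window norms are recognisable. Conversely, the state of a $k$-recognisable norm after $s_1\cdots s_t$ is a function of $suf_k(s_1\cdots s_t)$, so some window norm permits the same tree of behaviours. It therefore suffices to consider window norms.

**Example 1.** A producer waits in state $w$ until the environment moves to a request state $r$. It then serves one of two consumers by choosing $d_1$ or $d_2$, and returns to $w$. The objective is $GF\,r\to(GF\,d_1\wedge GF\,d_2)$.

A round-robin norm achieves this objective. No window norm does, since it permits a path that eventually repeats $w^krd_i$ forever, for a single $i$.

Now let the producer choose between two waiting states $w_1,w_2$. The norm "serve in turn, and wait in $w_i$ when consumer $i$ is next" is 2-recognisable. Recognisability may thus require prohibitions whose only purpose is to inform newcomers.

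## 5 Window Runs

Both decision procedures use the following tool. It adds eventualities to the characterisation of homomorphic images of de Bruijn graphs by van Gool, Marti and Sweering [4]. Its proof is a marker argument of the kind used there and in symbolic dynamics [5, 6].

An *obligation graph* has a finite vertex set $V$, initial vertices, an alphabet $\Sigma$, and a finite nonempty set $\Omega$ of obligations. Each edge carries a letter and a relation on $\Omega$. A finite path *discharges* if the composition of its relations is empty.

A *run* is a strategy for a controller who starts at an initial vertex and answers each input letter with an edge carrying that letter. It is a *window run* if, for some $k$, the vertex after $w$ and the answer to each next letter depend only on $suf_k(w)$. It is *good* if, on every infinite input, every suffix of the resulting path has a discharging prefix.

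**Lemma 1.** *Let $L=|V|^3+|V|2^{|\Omega|}$. A good window run exists if and only if some $U\subseteq V$ satisfies the following.*

- *(a) From some initial vertex the controller can force a visit to $U$. Every vertex of $U$ has an edge into $U$ for every letter.*
- *(b) Any two pebbles in $U$, moved inside $U$ on a common input, can be forced to meet.*
- *(c) From every vertex of $U$ the controller can force a discharging path inside $U$.*
- *(d) Every word $u$ with $1\le|u|\le L$ labels a closed path in $U$, some power of which discharges. The first vertex of this path is reachable inside $U$ from every vertex of $U$ by reading a power of $u$.*

*These conditions can be decided in space polynomial in the size of the graph and in $2^{|\Omega|^2}$.*

**Proof.** For necessity, let $U$ consist of the vertices that the run assigns to words of length $k$. Following the run gives (a)–(c). For (d), use the closed path starting at the window $suf_k(u^k)$.

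For the space bound, enumerate $U$ and $u$. What remains are reachability games on $V$, $U^2$ and $U\times2^\Omega$, and path searches that track a vertex, a position in $u$ and a relation.

For sufficiency, put $\ell=L(|V|+|\Omega|+3)$. We combine two procedures.

**The reset routine.** Place a pebble on every vertex of $U$. Merge the pebbles two at a time by (b), keeping merged pebbles together, and then apply (c). A winnable reachability game is won within as many steps as it has positions, so the routine can be padded to exactly $L$ steps. A controller starting the routine at $v$ copies the pebble placed on $v$. Its path discharges, and its final vertex depends only on the $L$ letters read.

**The periodic rule.** For each primitive word $u$ of length at most $L$, up to rotation, fix a closed path from (d). On pairs consisting of a vertex and a position in $u$, fix a memoryless rule that takes a shortest route to this closed path and then follows it. Apply the rule to $\ell-2L$ consecutive letters of $u^\omega$. It reaches the closed path within $|V|L$ steps. It then discharges, because the $|\Omega|$-th power of a nilpotent relation on $\Omega$ is empty.

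**The run.** Let $B_t$ be the block of $\ell$ input letters ending at time $t$. Call $t\ge\ell+2L$ a *trigger* if $B_{t-L}$ is lexicographically strictly smaller than $B_{t'}$ for every other $t'\in[t-2L,t]$. Triggers are more than $L$ apart.

The controller first reaches $U$, within $|V|$ steps. It starts the reset routine at each trigger. Outside routines, it uses the periodic rule if the last $2L$ letters have least period at most $L$ and the new letter continues that period. Otherwise it takes a fixed edge into $U$.

Consider any interval of $k=2L|\Sigma|^\ell+10\ell$ letters. Start at its midpoint, and move repeatedly to a time within distance $L$ that has a strictly smaller block. This stops at a time $m$ at least $5\ell$ from both ends. Either $m+L$ is a trigger, or $B_m=B_{m'}$ with $0<|m-m'|\le L$.

In the latter case $B_m$ has a period at most $L$. By the Fine–Wilf theorem, all its factors of length $2L$ have the same least period. Unless a routine overlaps $B_m$, one periodic rule therefore governs its last $\ell-2L$ letters.

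So the interval contains a complete routine or a complete application of the periodic rule. This part of the path discharges, and it ends in a vertex determined by the letters of the interval. All later triggers and choices in the interval are also determined by these letters. Hence the run is a good window run. ∎

## 6 The Decidability of Synthesis for Linear-Time Objectives

**Theorem 1.** *For finite systems and a fully observing newcomer, recognisable norm synthesis is decidable for ω-regular objectives. It is in 2EXPSPACE for objectives given as in Section 3, and in 3EXPSPACE for LTL. If a solution exists, one can be computed.*

We reduce the problem to Lemma 1. A *ranking* is a function $\rho:Q\to\mathbb N\cup\{\infty\}$. Write $\rho\rhd_w\rho'$ if the following holds for every run of $\mathcal A$ on $w$ from $q$ to $q'$ with $\rho(q)<\infty$:

$$\rho(q)\ge\rho'(q'),\quad\text{strictly if the run contains a bad transition.}$$

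These relations compose under concatenation of words. The relation $\rhd_w$ depends only on the *profile* $[w]$. This records, for all $q,q'$, whether there is a run from $q$ to $q'$ on $w$, and whether there is one with a bad transition.

For $b\in\mathbb N$, define an obligation graph $\mathcal H_b$ over the alphabet $S$. Its vertices are the tuples $(s,a,\rho,[w])$, where $a$ is available at $s$ and the finite values of $\rho$ are at most $b$. The initial vertices are those of the form $(s_0,a,\rho,[\epsilon])$ with $\rho(\iota)<\infty$. On a letter $t$, the vertex $(s,a,\rho,[w])$ has these edges:

- if $t\in Post(s,a)$, *ordinary* edges to all vertices $(t,a',\rho,[wt])$;
- if $t\in Post(s,a)$, *checkpoint* edges to all vertices $(t,a',\rho',[\epsilon])$ with $\rho\rhd_{wt}\rho'$;
- if $t\notin Post(s,a)$, *escape* edges to all vertices.

There is one obligation. Ordinary edges carry the identity relation, and the others carry the empty relation.

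**Lemma 2.** *If $\mathcal H_b$ has a good window run, then a window norm achieves the objective.*

**Proof.** After each history, permit only the action in the current vertex of the run. This action depends only on a window. A permitted infinite path uses no escape edge, so it has infinitely many checkpoints. Along any run of $\mathcal A$ on that path, the ranks at checkpoints are finite and non-increasing. They decrease across every segment containing a bad transition. So the run is not accepting. ∎

For the converse we need a value of $b$ that does not depend on the unknown window length. We first prove a combinatorial lemma.

**Lemma 3.** *Let $X$ be a finite set with a ranking $r_x$ for each $x\in X$, and let $\kappa:X\to C$ be a surjective colouring. There are a number $P\le|C|\,2^{O(n\log n)}$, a finite set $W$, elements $x(m)\in X$ and functions $e_m:Q\to\{0,\dots,P\}$ for $m\in W$, such that:*

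1. *Every colour equals $\kappa(x(m))$ for some $m\in W$.*
2. *For all $m\in W$ and $z\in X$ there is $m'\in W$ with $\kappa(x(m'))=\kappa(z)$ and the following property. Whenever $\infty>r_{x(m)}(q)\ge r_z(q')$, we have $e_m(q)\ge e_{m'}(q')$, strictly if $r_{x(m)}(q)>r_z(q')$.*

**Proof.** Consider a game in rounds. Eve chooses some $x$ of the current colour. Adam chooses any $z\in X$, and $\kappa(z)$ becomes the current colour. The round is labelled by the pairs $(q,q')$ with $\infty>r_x(q)\ge r_z(q')$, the strict pairs being marked. A *thread* follows such pairs through consecutive rounds, starting at any round. Eve wins if no thread has infinitely many marked pairs.

She wins from every colour by always choosing Adam's last $z$. Her losing condition is recognised by a Büchi automaton with $O(n)$ states. Her winning condition is therefore recognised by a deterministic parity automaton with a set $D$ of $2^{O(n\log n)}$ states [7]. Parity games are positionally determined [8], so she has a winning strategy $m\mapsto x(m)$ that depends only on $m\in C\times D$.

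Let $W$ contain the positions reachable under this strategy from all initial colours. Let $e_m(q)$ be the largest number of marked pairs on a finite thread that starts at $q$, in a play from $m$ following the strategy. This number is at most $P=n|W|$, since otherwise Adam could repeat a cycle containing a marked pair. For item 2, let $m'$ be the position reached when Adam plays $z$. ∎

**Lemma 4.** *One can compute $b\le 2^{|S|^2\,2^{O(n\log n)}}$ such that, if some window norm achieves the objective, then $\mathcal H_b$ has a good window run.*

**Proof.** Fix such a norm, with window length $k$. Removing paths preserves the objective, so we may assume that it permits a single action $f(x)$ at each window $x$.

Let $X$ be the set of reachable windows, and let $last(x)$ be the last state of $x$, with $last(\epsilon)=s_0$. Put $x\cdot v=suf_k(xv)$ if $f$ permits the continuation $v$ from $x$, and leave it undefined otherwise. If $|v|=k$ and $x\cdot v$ is defined, then $x\cdot v=v$.

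**Step 1: ranks.** Let $r_x(q)$ be the supremum of the number of bad transitions over all runs from $q$ on words $v$ for which $x\cdot v$ is defined. Then

$$r_x\rhd_v r_{x\cdot v}.\tag{1}$$

Also $r_\epsilon(\iota)<\infty$. Otherwise a reachable cycle of $X\times Q$ would contain a bad transition, and the norm would violate the objective. These ranks may grow with $k$.

**Step 2: rigid values.** The *pattern* $pat(x,y)$ records $last(x)$, $last(y)$, the relative order of the $2n$ values of $r_x$ and $r_y$, and which of these values are infinite. Write $x\sim z$ if

$$\{pat(x,y): y\in S^k,\ x\cdot y\text{ defined}\}=\{pat(z,y): y\in S^k,\ z\cdot y\text{ defined}\}.$$

These sets are nonempty. So equivalent windows have the same last state, and their rankings have the same *shape*: they order $Q$ in the same way and are infinite at the same states.

Call $\theta\in\mathbb N$ *rigid* if there are a $\sim$-class and a state $q$ with $r_x(q)=\theta$ for every $x$ in that class. Let $\Theta$ be the set of rigid values. Each class contributes at most $n$ values, so $|\Theta|\le2^{|S|^2\,2^{O(n\log n)}}$.

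For $j\in\mathbb N$ define

$$cell(j)=|\{\theta\in\Theta:\theta<j\}|+|\{\theta\in\Theta:\theta\le j\}|,$$

and put $cell(\infty)=\infty$. This function is monotone. A rigid value has an odd cell, which it shares with no other value. Every other finite value has an even cell.

**Step 3: bounded rankings.** Apply Lemma 3 to the colouring $\kappa(x)=(last(x),cell\circ r_x)$. An *anchor* is an element of the disjoint union $W\sqcup X$. For an anchor $c\in X$, put

$$x(c)=c,\qquad e_c(q)=P+1+|\{q':r_c(q')<r_c(q)\}|.$$

For any anchor $c$, writing $j=r_{x(c)}(q)$, define

$$\rho_c(q)=\begin{cases}\infty&\text{if } j=\infty,\\ (P+n+1)\,cell(j)&\text{if } j\in\Theta,\\ (P+n+1)\,cell(j)+e_c(q)&\text{otherwise.}\end{cases}$$

All finite values are below $(2|\Theta|+1)(P+n+1)$. There are at most $|S|(2|\Theta|+2)^n$ colours. So these values have a computable bound $b$ of the stated size, independent of $k$.

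A *position* is a triple $(c,w,z)$ consisting of an anchor, a word and a window in $X$, such that $r_{x(c)}\rhd_w r_z$. Here $w$ is the word read since the last checkpoint, and $z$ is the window that the controller pretends to have seen.

A state $q'$ is *dirty* in this position if there is a run on $w$ from some $q$ to $q'$ such that $r_{x(c)}(q)$ and $r_z(q')$ have the same finite even cell. The position is *clean* if no state is dirty.

*Claim A. For a position $(c,w,z)$, the relations $\kappa(x(c'))=\kappa(z)$ and $\rho_c\rhd_w\rho_{c'}$ hold:*

- *(i) for some $c'\in W$;*
- *(ii) for $c'=z$, if the position is clean;*
- *(iii) for $c'=z$, if $c=z$.*

In (i), choose $c'$ by item 2 of Lemma 3 if $c\in W$, and by item 1 if $c\in X$. The colours then agree in all three cases.

Take a run on $w$ from $q$ to $q'$ with $\rho_c(q)<\infty$. We have $r_{x(c)}(q)\ge r_z(q')$, strictly if the run has a bad transition. If the cell decreases, then $\rho_c(q)>\rho_{c'}(q')$. If the cell is unchanged and odd, the ranks are equal, so the run has no bad transition and $\rho_c(q)=\rho_{c'}(q')$.

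If the cell is unchanged and even, we must compare $e_c(q)$ with $e_{c'}(q')$. In (i), use Lemma 3 if $c\in W$, and $e_c(q)>P\ge e_{c'}(q')$ if $c\in X$. In (ii), this case does not occur. In (iii), $e_c$ orders $Q$ as $r_c$ does. This proves Claim A.

**Step 4: moves.** A position $(c,w,z)$ is represented in $\mathcal H_b$ by a vertex $(last(z),a,\rho_c,[w])$. The action $a$ is the first action of the next move, which the controller selects on entering the vertex. There are two kinds of move.

- A *plain step* permits $f(z)$, reads a letter $t$, and leads to $(c,wt,z\cdot t)$.
- A *probe* selects some $x\sim z$ and, for $k$ letters, permits what $f$ would permit from $x$. Let $y$ be the word read. Choose $z'\in X$ with $pat(z,z')=pat(x,y)$, which is possible because $x\sim z$. The probe leads to $(c,wy,z')$.

The result of a probe is a position. Indeed, (1) gives $r_x\rhd_y r_y$. Since the patterns agree, also $r_z\rhd_y r_{z'}$ and $last(z')=last(y)$.

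Moves use ordinary edges. A plain step may instead end with a checkpoint edge to the position $(c',\epsilon,x(c'))$, for any $c'$ that Claim A supplies for the position reached. If a letter is not permitted, the move is abandoned and an escape edge is used.

Let $U$ consist of all vertices that represent positions or occur during moves. Call a position *synchronised* if $z$ consists of the last $k$ letters actually read. From any vertex of $U$, finishing a move and making $k$ plain steps leads either to an escape or to a synchronised position.

Ranks do not increase along runs during a move. Hence every state that is dirty after a move is reached, on the word read in that move, from a state that was dirty before it. In particular, clean positions stay clean.

**Step 5: cleaning.**

*Claim B. Start in a synchronised position, and suppose that the further input is a continuation permitted by $f$ from its window. Then finitely many probes force an escape or a clean position.*

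Between probes, let $(c,w,z)$ be the position and let $y$ be the last $k$ letters read. The rankings $r_z$ and $r_y$ have the same shape. This holds initially because $z=y$, and after each probe by the choice of $z'$.

If the position is not clean, choose a dirty state $q$ maximising $r_z(q)$. It also maximises $r_y(q)$ among dirty states. Put

$$\mu=r_z(q)+r_y(q)<\infty.$$

The value $r_z(q)$ is not rigid, so $x\mapsto r_x(q)$ is not constant on the class of $z$. Probe with some $x\sim z$ such that

$$r_x(q)\ne r_y(q).$$

Suppose there is no escape. Let $y'$ be the word read and let $z'$ be the new pretended window. Both $x\cdot y'$ and $y\cdot y'$ are defined, so

$$r_x\rhd_{y'}r_{y'},\qquad r_y\rhd_{y'}r_{y'},\qquad r_z\rhd_{y'}r_{z'}.\tag{2}$$

Let $p'$ be dirty after the probe, and let $p$ be a dirty state from which it is reached. By (2),

$$r_{z'}(p')\le r_z(p)\le r_z(q),\qquad r_{y'}(p')\le r_y(p)\le r_y(q).$$

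We show that one of these four inequalities is strict. Assume $r_z(p)=r_z(q)$. As the shapes agree, $r_x(p)=r_x(q)\ne r_y(q)=r_y(p)$. By (2), $r_{y'}(p')$ is at most both $r_x(p)$ and $r_y(p)$, so it is strictly below one of them. If it is below $r_y(p)$, we are done. If it is below $r_x(p)$, then $pat(z,z')=pat(x,y')$ gives $r_{z'}(p')<r_z(p)$.

Thus each probe ends in an escape, a clean position, or a smaller value of $\mu$. This proves Claim B.

**Step 6: the conditions of Lemma 1.**

(a) The position whose anchor, word and window are all $\epsilon$ is represented by an initial vertex. Moves and escapes provide edges into $U$ for every letter.

(c) Finish the current move, and end a plain step with a checkpoint by Claim A(i). An earlier escape also discharges.

(b) If either pebble has an escape, send it to the vertex that the other enters. Suppose this does not happen. Synchronise both pebbles. Let the second make plain steps, so that the input is permitted by $f$, while the first becomes clean by Claim B. Synchronise the first again, and exchange the roles. After one more synchronisation, both positions are clean and have the same window. By Claim A(ii), both can end their next plain step at the same vertex.

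(d) Let $u$ be a nonempty word and put $x=suf_k(u^k)$.

Suppose first that $x\in X$ and $x\cdot u$ is defined. Then $x\cdot u=x$. Plain steps from $(x,\epsilon,x)$, ending in a checkpoint by Claim A(iii), give a discharging closed path labelled $u$. Now read $u^\omega$ from any vertex of $U$. Synchronise, become clean by Claim B, and synchronise again. At the end of a copy of $u$, take a checkpoint to the anchor $x$ by Claim A(ii). If an escape occurs earlier, use it to join the closed path.

Otherwise, a pebble that finishes its move and then makes plain steps on $u^\omega$ must escape. If it did not, it would synchronise, reach the window $x$ and continue through $u$. Let one pebble restart in $U$ after every escape, and take $|u|$ consecutive edges of its path that end with an escape. Redirect that last edge to the first vertex of the segment. After rotation, this is a discharging closed path labelled $u$. Any pebble can join it at its first escape.

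Lemma 1 now gives a good window run. ∎

**Proof of Theorem 1.** By Lemmas 2 and 4, a recognisable norm achieves the objective exactly when $\mathcal H_b$ has a good window run. The size of $\mathcal H_b$ is polynomial in $|M|$, $(b+2)^n$ and $3^{n^2}$, hence at most doubly exponential. Lemma 1 decides the question within the stated space, and its proof constructs the run. The translation from LTL adds one exponential. ∎

The theorem also applies to games in which the controller sees only part of the state, provided that it remembers what it did.

**Corollary 1.** *Given a finite two-player game of imperfect information with an ω-regular objective, it is decidable whether, for some $k$, the first player has a surely winning strategy that depends only on her last $k$ pairs of own action and resulting observation.*

**Proof.** Take a system whose states are a root and all pairs $(a,o)$ of an action and an observation. Action $a$ leads to every pair $(a,o)$. Let $\mathcal A$ guess a losing play consistent with the pairs it reads. Apply Theorem 1. ∎

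## 7 Synthesis for Branching-Time Objectives

**Theorem 2.** *For finite systems and a fully observing newcomer, recognisable norm synthesis for CTL is in EXPSPACE.*

**Proof.** Put the objective $\phi$ in negation normal form, using until and release. We build an obligation graph over $S$. A vertex consists of:

- a state $s$;
- the set $B$ of successors under some nonempty set of available actions;
- a set $\Gamma$ of subformulas;
- a witness in $B$ for each existential formula in $\Gamma$.

Literals in $\Gamma$ must hold at $s$. A conjunction in $\Gamma$ requires both conjuncts in $\Gamma$, and a disjunction requires one disjunct. A quantified $\alpha\,U\,\beta$ requires $\alpha$ or $\beta$, and a quantified $\alpha\,R\,\beta$ requires $\beta$. Initial vertices have $s=s_0$ and $\phi\in\Gamma$.

A next formula *passes on* its argument. An until formula passes itself on if $\beta\notin\Gamma$, and a release formula does so if $\alpha\notin\Gamma$. Universal formulas pass to all of $B$, and existential formulas pass to their witnesses.

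On $t\in B$ there are edges to all vertices with state $t$ that contain the formulas passed to $t$. Their relation is the identity on the until formulas that pass themselves to $t$. On $t\notin B$ there are edges to all vertices, with the empty relation.

A good window run defines a window norm. Every formula claimed along a permitted path is true, by induction on formulas, because goodness prevents an until formula from being postponed forever.

Conversely, given a window norm achieving $\phi$, label every window with its true subformulas. Choose witnesses that satisfy the formulas passed to them, using shortest fulfilling paths for existential untils. This gives a good window run. The graph has exponential size, so Lemma 1 gives the bound. ∎

**Theorem 3.** *There is a fixed CTL\* formula $\Phi$ for which recognisable norm synthesis is undecidable, for finite systems with one agent and a fully observing newcomer.*

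**Proof.** It is undecidable whether a finite set $T$ of Wang tiles can tile some torus [9]. We reduce from this problem.

**The system.** A *display* shows a bit and a tile on each of five channels. A *main* state consists of a display and the set of channels whose tile has just changed. The root leads to the main states with no changes. At a main state, the action $go$ leads nondeterministically to every display.

For each name $p$ among $v_i,eq_{ij},lt_{ij},hor_{ij},ver_{ij}$, with $i\ne j$, main states also have an action leading to a sink labelled $exit_p$. Further propositions record whether the state is main, the bits $bit_i$, the changes $chg_i$, and which displayed tiles are equal, horizontally compatible or vertically compatible.

In formulas, $v_i$ abbreviates $main\wedge EX\,exit_{v_i}$. Each binary name $R_{ij}$ abbreviates $v_i\wedge v_j\wedge EX\,exit_{R_{ij}}$. For a nonempty set $I$ of channels, put $v_I=\bigwedge_{i\in I}v_i$. Through its permissions, the norm thus says which channels hold a value and how the values are related.

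**The formula.** $\Phi$ says that the following hold at all reachable main states. Indices are distinct, and $R$ ranges over $eq,hor,ver$.

1. $EX\,main\wedge EF\,v_1$.
2. $v_i\to\big(AX(v_i\to\neg chg_i)\wedge\bigvee_{\beta\in\{0,1\}}AX(main\wedge\neg chg_i\wedge bit_i{=}\beta\to v_i)\big)$.
3. $v_i\wedge v_j\wedge\psi\to AX(v_i\wedge v_j\to\psi)$, for $\psi\in\{R_{ij},\neg R_{ij}\}$.
4. $v_I\to E(v_I\,U\,(v_I\wedge R_{ij}))$, for $i\in I$ and $j\notin I$.
5. $eq_{ij}\to eq_{ji}$, $\ eq_{ij}\wedge R_{jl}\to R_{il}$, $\ eq_{ij}\wedge R_{lj}\to R_{li}$, and $v_i\wedge v_j\to eq_{ij}\vee lt_{ij}\vee lt_{ji}$.
6. $hor_{ij}\wedge ver_{il}\wedge ver_{jm}\to hor_{lm}$. Moreover, $eq_{ij}$, $hor_{ij}$ and $ver_{ij}$ imply the corresponding relation between the displayed tiles.
7. $A\big(G((v_i\,U\,\lambda)\vee(v_j\,U\,eq_{ij}))\to FG\,v_i\vee FG\,v_j\big)$, for $\lambda\in\{lt_{ij},lt_{ji}\}$.

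**From a tiling to a norm.** Number the cells of the torus $1,\dots,d$. Channel $i$ *holds* cell $e$ if the last $2d+3$ states are main, all show the tile of $e$ on channel $i$, and their bits on that channel form a factor of $(10^e)^\omega$. Any $2d+2$ consecutive bits of this code determine $e$. So a channel that holds cells at two consecutive times holds the same cell.

Always permit $go$. Permit the exits that truthfully describe the held cells, reading $lt$ as numerical order and $hor,ver$ as the right and upper neighbour relations. This is a window norm. It satisfies items 1–6, because the environment can continue the codes on some channels while writing any code on another.

For item 7, take a path satisfying the premise on which both $v_i$ and $v_j$ fail infinitely often. At every time at least one of them holds. List the times at which exactly one holds, together with the number then held. This number is unchanged when the channel stays the same or switches from $j$ to $i$. It changes strictly, always in the same direction, when the channel switches from $i$ to $j$. This happens infinitely often, which is impossible.

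**From a norm to a tiling.** Suppose a window norm of length $k$ achieves $\Phi$. Let $G_I$ be the finite graph induced on the reachable states satisfying $v_I$. An *$i$-element* is a bottom strongly connected component of $G_i$.

*(A) If $I\cap J=\emptyset$, $s\in G_I$ and $t\in G_J$, then some state is reachable both from $s$ in $G_I$ and from $t$ in $G_J$.*

Extend both paths by the same displays, using item 1. Choose the channels in $I$ by item 2 along the first path, and those in $J$ by item 2 along the second. After $k+1$ steps the windows coincide. It follows by induction that any elements on distinct channels have a common state.

*(B) If $eq_{ij}$ holds at $s$, and there are paths from $s$ to $t$ in $G_i$ and from $t$ to $s$ in $G_j$, then $eq_{ij}$ holds at $t$.*

Otherwise $lt_{ij}$ or $lt_{ji}$ holds at $t$. By item 3, the first path leaves $G_j$ and the second leaves $G_i$. Repeating this cycle violates item 7.

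*(C) If $s\in G_I$, $i\in I$ and $j\notin I$, then a path in $G_I$ leads from $s$ to a state of a $j$-element where $eq_{ij}$ holds.*

Move to a bottom component of $G_I$, and by item 4 to a state $z$ in it satisfying $eq_{ij}$. From $z$ move in $G_j$ to a state $y$ of a $j$-element. Apply (A) to $(z,I)$ and $(y,\{j\})$, obtaining $t$. There are paths from $z$ to $t$ in $G_j$ and from $t$ to $z$ in $G_I$. Now apply (B).

*(D) If $B$ is an $i$-element and $C$ is a $j$-element, with $i\neq j$, then $R_{ij}$ has a constant truth value on $B\cap C$.*

For $eq$ this is (B). In general, let $s,t\in B\cap C$, with $R_{ij}$ true at $s$. Apply (C) twice, keeping all channels used so far, to copy $i,j$ to elements $B',C'$ on new channels $i',j'$. By items 3 and 5, the resulting state $s'$ satisfies $R_{i'j'}$.

Apply (A) to $(s',\{i',j'\})$ and $(t,\{i,j\})$. The common state lies in all four elements. It satisfies $eq_{ii'}$ and $eq_{jj'}$ by the case of $eq$, and $R_{i'j'}$ by item 3. So it satisfies $R_{ij}$, and by item 3 so does $t$.

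Now let $\mathcal D$ be the finite nonempty set of 1-elements. For $B\in\mathcal D$ and $2\le i\le5$, use (C) to choose an $i$-element $B^i$ with $eq_{1i}$ true on $B\cap B^i$. Write $R(B,C)$ if $R_{ij}$ holds on $B^i\cap C^j$, for distinct $i,j\ge2$. This does not depend on the indices. A common state of $B,B^i,B^{i'},C^j$ lets us replace $i$ by $i'$, and $j$ is treated likewise.

Every $B$ has an $R$-successor. From $B^2$, reach $R_{23}$ by item 4. By (C), keeping channels 2 and 3, copy channel 3 to some $C\in\mathcal D$. Then $R_{21}$ holds on $B^2\cap C$, and a common state of $B^2,C,C^3$ gives $R(B,C)$.

Each element shows a constant tile on its channel, by item 2. By item 6, $B^i$ shows the same tile as $B$, and $hor$ and $ver$ on $\mathcal D$ relate compatible tiles.

Choose $g:\mathcal D\to\mathcal D$ with $ver(B,g(B))$ for all $B$. Item 6, applied at a common state of elements on channels 2–5, shows that $hor(B,C)$ implies $hor(g(B),g(C))$. Take a $hor$-cycle as a row and apply $g$ repeatedly. Some row recurs, which gives a tiling of a torus. ∎

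## 8 Related Work

**Norm synthesis and recognition.** Static norms go back to [1]. The dynamic model and both motivating problems come from [2]. Alechina, De Giacomo, Logan and Perelli [10] synthesise dynamic norms for ATL\* objectives. Neither [2] nor [10] requires the synthesised norm to be recognisable.

**Bounded recall.** Belardinelli, Lomuscio, Malvone and Yu [11] approximate perfect recall by strategies with a given recall bound. Theorem 1 and Corollary 1 decide whether any bound suffices, for a single controller whose objective is determined by the sequence over which its window slides. We know of no earlier decision procedure for this question.

**Sliding-window maps.** The closest technical results are [4], on homomorphisms from de Bruijn graphs, and the theorem of Salo and Törmä [6] that the existence of a sliding-block right inverse between sofic shifts is decidable. Both concern constraints of safety type. Conditions (b) and (d) of Lemma 1 correspond to the two connectedness conditions of [4]. The main new ingredient here is Lemma 4.

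**Rankings.** Counting the bad transitions of an automaton is the idea behind Safraless and bounded synthesis [12, 13]. There the counts are bounded through a known bound on the size of a winning strategy. No such bound was available for window strategies, and the probes of Lemma 4 take its place.

## 9 Conclusions

For finite systems and a newcomer who sees the whole environment state, a designer can decide whether an LTL or CTL objective is compatible with admitting agents at any time, and can construct a suitable norm. For CTL\* no such algorithm exists. The upper bounds in Theorems 1 and 2 are not claimed to be tight, and the exact complexities remain open.

## References

1. Y. Shoham, M. Tennenholtz. On social laws for artificial agent societies: off-line design. *Artificial Intelligence* 73, 1995.
2. X. Huang, J. Ruan, Q. Chen, K. Su. Normative multiagent systems: a dynamic generalization. arXiv:1604.05086; conference version in IJCAI 2016.
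3. M. Vardi, P. Wolper. Reasoning about infinite computations. *Information and Computation* 115, 1994.
4. S. van Gool (joint work with J. Marti and M. Sweering). Unification for temporal logic via duality and automata. TACL 2024, abstract.
5. D. Lind, B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995, Lemma 10.1.8.
6. V. Salo, I. Törmä. Category theory of symbolic dynamics. *Theoretical Computer Science* 567, 2015.
7. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.
8. E. A. Emerson, C. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.
9. Yu. Gurevich, I. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal* 13, 1972.
10. N. Alechina, G. De Giacomo, B. Logan, G. Perelli. Automatic synthesis of dynamic norms for multi-agent systems. KR 2022.
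11. F. Belardinelli, A. Lomuscio, V. Malvone, E. Yu. Approximating perfect recall when model checking strategic abilities: theory and applications. *Journal of Artificial Intelligence Research* 73, 2022.
12. O. Kupferman, M. Vardi. Safraless decision procedures. FOCS 2005.
13. S. Schewe, B. Finkbeiner. Bounded synthesis. ATVA 2007.
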